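\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\TD}{\mathsf{TD}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bit}{\{0,1\}}

\title{\textbf{One-Shot, Non-Destructive Verification of\\ Distributions and Quantum States}}
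\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identity testing asks whether data come from a known target. Cavalar, Goldin, Gray, Hiroka, Hsieh and Morimae showed that, if suitable cryptographic primitives do not exist, every efficiently generatable distribution or quantum state can be verified efficiently against uniform time-bounded adversaries. Their verifier for states consumes polynomially many registers and certifies only their average one-register marginal.

Under the same assumptions we certify the entire state and leave it intact. For every efficiently generatable $\sigma$ and every inverse polynomial $\beta$, we give an efficient verifier that acts on a single copy. It accepts and returns $\sigma$ with entanglement fidelity at least $1-\beta$. Whatever it accepts from an adversary is bounded by $O(1/\beta)\cdot\sigma$ in the operator order, up to any desired inverse-polynomial error. The factor $O(1/\beta)$ is optimal.

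This implies the earlier verification theorems with $O(n^c\log n/\epsilon)$ samples for distance $\epsilon$ and error $n^{-c}$, and we show that the exponent $c$ is optimal. It also certifies many registers jointly, after acceptance and against quantum side information, and gives sample-optimal average-case testers for all efficiently samplable properties. The main step is a polynomial-time implementation of the matrix geometric mean filter, with no dependence on rank or condition number, from the non-existence of weak EFI pairs.
\end{abstract}

\section{Introduction}

Suppose that an untrusted device claims to produce a known distribution, or a known quantum state. Checking the claim is the identity testing problem. For general targets on $n$ bits or qubits it takes exponentially many samples, even when the samples are independent.

Cavalar, Goldin, Gray, Hiroka, Hsieh and Morimae~\cite{CGG25} avoid this cost by assuming that the device is a uniform algorithm with a known polynomial time bound. The device may correlate its $s$ outputs arbitrarily. Their verifier must accept $\sigma^{\otimes s}$, where $\sigma$ is the target. If the average of the $s$ one-register marginals is $\epsilon$-far from $\sigma$, it must accept with probability at most $1-\epsilon+n^{-c}$. This requirement is called \emph{adaptive soundness}. Their main results \cite[Theorems 1.2, 1.5 and 1.7]{CGG25} give efficient verifiers for all classically samplable distributions, all quantumly samplable distributions, and all efficiently generatable states. The respective assumptions are that infinitely-often one-way functions (OWFs), one-way puzzles (OWPuzzs), and weak non-uniform EFI pairs do not exist.

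\paragraph{On certifying only the marginal.}
Adaptive soundness says nothing about a device that draws one honest sample and repeats it $s$ times, because the marginal of that device is correct. Nor does it constrain a device that picks a random circuit and samples from it, if the average over circuits is the target. A user of the samples cares about their joint law.

\paragraph{Quantum scenarios.}
For states there is a further difficulty. The verifier of \cite{CGG25} measures every register, so it leaves nothing certified to use. A pure target can be checked without damage by projecting onto it. For a mixed target, projecting onto the support may check nothing at all. This leads to our main question.
\begin{center}
\emph{Can one efficiently verify the whole of a mixed state, from one copy, without destroying it?}
\end{center}

\subsection{Our Results}

We answer this question positively, under the assumptions of \cite{CGG25}.
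\begin{enumerate}
\item Every efficiently generatable distribution or state has an efficient single-copy, non-destructive verifier (Theorem~\ref{inf:main}).
\item Applied to $\sigma^{\otimes s}$, this verifier achieves adaptive soundness with essentially optimal sample complexity, and also certifies the joint state (Theorem~\ref{inf:many}).
\end{enumerate}

\subsubsection{One-Shot Verification}

One copy cannot certify closeness in trace distance, since a verifier that accepts a fair coin must also accept a biased one. What it can certify is that no event has become much more likely than it is under the target.

\begin{definition}[Informal version of Definition~\ref{def:oneshot}]
A target $\sigma$ is \emph{one-shot verifiable} if, for every polynomial $t$, every $a=O(\log n)$ and all inverse polynomials $\beta,\delta$, some efficient verifier acting on one copy satisfies the following.
\begin{description}
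\item[Correctness:] It accepts $\sigma$ with probability at least $1-\beta$ and returns it. For quantum targets it also preserves entanglement with any reference system, with fidelity at least $1-\beta$.
\item[One-Shot Soundness:] There is an operator $0\le G\le I$ with the following property. If $\rho$ is produced by a time-$t$ uniform adversary $\cA$ with $a$ qubits of advice, then the accepted, subnormalized output is $\delta$-close to $G\rho G$, and
\[
G\rho G\le \frac{C_\cA 2^a}{\beta}\,\sigma ,
\]
where the constant $C_\cA$ depends only on the program of $\cA$.
\end{description}
\end{definition}

\begin{theorem}[Restated in Theorems~\ref{thm:dist} and~\ref{thm:state}]\label{inf:main}\leavevmode
\begin{enumerate}
\item If infinitely-often weak EFI pairs do not exist, every QPT-generatable state is one-shot verifiable in QPT.
\item If infinitely-often OWPuzzs do not exist, every QPT-samplable distribution is one-shot verifiable in QPT.
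\item If infinitely-often OWFs do not exist, every PPT-samplable distribution is one-shot verifiable in PPT against classical adversaries.
\end{enumerate}
\end{theorem}

The first item is our main contribution. Its hypothesis follows from that of \cite[Theorem 1.7]{CGG25}, because we only need to break weak EFI pairs that take no advice. If the verifier may be inefficient, no assumption is needed and the advice may have polynomial length (Theorem~\ref{thm:ideal}). The factor $2^a/\beta$ is necessary (Proposition~\ref{prop:K}).

The verifier also competes with all statistical tests at once. Take any test, possibly inefficient and tailored to $\cA$, whose false-alarm probability on $\sigma$ is a sufficiently small inverse polynomial. Our verifier rejects $\cA$ essentially as often as that test does (Lemma~\ref{lem:accept}).

\subsubsection{Verification with Many Samples}

\begin{theorem}[Restated in Theorems~\ref{thm:adaptive}, \ref{thm:joint} and~\ref{thm:property}]\label{inf:many}
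In each setting of Theorem~\ref{inf:main}, efficient verifiers with correctness error $\beta$ achieve the following against adversaries without advice.
\begin{enumerate}
\item With $O\big(\log(1/\beta\delta)/(\epsilon\delta)\big)$ samples, an adversary whose marginal is $\epsilon$-far is accepted with probability at most $1-\epsilon+\delta$.
\item With $O\big(k(\ell+\log(1/\beta))/\delta^2\big)$ samples, all registers are returned on acceptance. Up to error $\delta$ in the accepting branch, a random $k$ of them are in the state $\sigma^{\otimes k}$ and independent of any $\ell$ qubits kept by the adversary.
\item With $O\big((\ell+\log(1/\beta))/\epsilon^2\big)$ samples, one can test on average whether a state lies in a given samplable family or is $\epsilon$-far from it. Here the states have $\ell$-bit descriptions.
\end{enumerate}
\end{theorem}

Setting $\beta=\delta=n^{-c}$ in the first item recovers the three verification theorems of \cite{CGG25}.
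\begin{center}
\begin{tabular}{lll}
\toprule
Target & Samples in \cite{CGG25} & This work\\
\midrule
PPT-samplable distribution & $n^{4c}\big(\log\frac1{1-\epsilon}+2\log^2 n\big)$ & $O(n^c\log n/\epsilon)$\\
QPT-samplable distribution & $2n^{200c+10}$ & $O(n^c\log n/\epsilon)$\\
QPT-generatable state & $8n^{200c+10}/\epsilon$ & $O(n^c\log n/\epsilon)$\\
\bottomrule
\end{tabular}
\end{center}
The earlier bounds were not tuned, and their authors left the optimization as future work. Proposition~\ref{prop:adaptive} shows that our exponent $c$ cannot be lowered. It also shows that the first item is tight up to a constant when $\beta\le\delta^3$ and $16\delta\le\epsilon\le1/3$. The third item is tight up to a constant as well (Proposition~\ref{prop:property}).

Since one-shot verification implies adaptive soundness, the hardness results of \cite{CGG25} apply to it, so some assumption is necessary. We strengthen the conclusions of their theorems. We do not address the gap between their sufficient and necessary assumptions.

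\subsection{Technical Overview}

\paragraph{Starting point: a Bayesian filter.}
Let $\mu$ be a mixture of all time-bounded programs, in which each fixed adversary has constant weight. For a small $\gamma$ put $\tau=(1-\gamma)\sigma+\gamma\mu$. For distributions, we accept $x$ with the posterior probability $(1-\gamma)\sigma(x)/\tau(x)$ that it is honest. The accepted part of $\tau$ is then exactly $(1-\gamma)\sigma$, so the accepted part of $\mu$ is at most $\sigma/\gamma$. The posterior need only be accurate on average over $\tau$, because $\tau$ dominates every adversary.

\paragraph{Why an optimal distinguisher is not enough.}
For states, the hypothesis provides optimal distinguishers, so one might run the Helstrom test between $\sigma$ and $\gamma\mu$. This is unsound. Take
\[
\sigma=\gamma\proj0+(1-\gamma)\proj2,\qquad \mu=\tfrac12\proj{+}+\tfrac12\proj1 .
\]
On the span of $\ket0$ and $\ket1$ we have $\sigma-\gamma\mu=\frac\gamma4\left(\begin{smallmatrix}3&-1\\-1&-3\end{smallmatrix}\right)$. For every $\gamma$, the test accepts $\ket1$ with probability $(1-3/\sqrt{10})/2>1/40$, although $\ket 1$ is orthogonal to the target.

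\paragraph{The right filter.}
We use the positive solution $G$ of $G\tau G=(1-\gamma)\sigma$. It is a matrix geometric mean, and it satisfies $G\le I$. Its use as a gentle filter is due to Regula, Lami and Datta~\cite{RLD25}. Our task is to implement it, although $\tau$ has exponentially small eigenvalues.

\paragraph{Implementing the filter on the wrong register.}
Let $\phi$ purify $\tau$, with a flag in the purifying register that marks the honest branch. Projecting onto this flag and then applying an optimal Uhlmann transformation produces exactly $G\phi$. We show that a nearly optimal transformation produces nearly $G\phi$, with no loss in the dimension. Distinguishers give such transformations. We thus obtain an efficient contraction $L$ with $L\phi\approx G\phi$. However, $L$ acts on the purifying register, which the verifier does not hold.

\paragraph{Moving the filter to the right register.}
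Because $L$ and $G$ commute, $L^i\phi\approx G^i\phi$ for polynomially large $i$. A Taylor series then lets us prepare
\[
\ket0\otimes G\phi+\ket1\otimes\sqrt{I-G^2}\,\phi .
\]
This vector and $\ket0\otimes\phi$ have the same reduced state on the purifying register. A second Uhlmann transformation therefore maps $\ket0\otimes\phi$ to it while acting only on the verifier's side. That transformation is the verifier.

\subsection{Related Works}

\paragraph{Verification against efficient adversaries.}
The model is from \cite{CGG25}, the closest earlier work. The enumeration of adversaries, and the use of extrapolation and optimal distinguishers for verification, also come from there. Their classical verifier builds on Aaronson~\cite{Aar14}, and its analysis implicitly gives domination with a quasi-polynomial factor. The third item of Theorem~\ref{inf:main} should be seen as a sharpening of this. Our passage from domination to marginals by relative entropy follows Aaronson. Universal mixtures of quantum states go back to G\'acs~\cite{Gac01}. Bun, Desai and Ferreira Pinto~\cite{BDF26} study a different relaxation of identity testing, in which the distinguishers are bounded.

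\paragraph{Certification without independence.}
Guarantees after acceptance are known for pure targets~\cite{ZH19}, and for averages of observables on untested registers~\cite{NZ26}. Dupuis, Fehr, Lamontagne and Salvail~\cite{DFLS18} certify mixed states, and also express security by an operator inequality with a polynomial factor. Their prover is unbounded, but it must interact and hand over purifications. Our verifier receives only the state.

\paragraph{The geometric mean.}
Up to scaling, $G$ is the Fuchs--Caves observable~\cite{FC95}. In \cite{RLD25} it is used to improve a smoothing lemma of Datta and Renner~\cite{DR09}, without regard to efficiency. The algorithms of Liu, Wang, Wilde and Zhang~\cite{LWWZ24} for geometric means have a cost that grows with condition numbers. Bostanci, Metger and Yuen~\cite{BMY25} prove rigidity of Uhlmann transformations in terms of the spectral gap of a geometric mean and an obliqueness parameter. Claim~\ref{claim:rigid} is a statement of that kind, in a situation where there is no loss.

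\paragraph{Cryptography.}
EFI pairs were introduced in \cite{BCQ23} and OWPuzzs in \cite{KT24}. The equivalence between distinguishing superpositions and mapping between their branches is due to Aaronson, Atia and Susskind~\cite{AAS20}. Its cryptographic consequences, including those for Uhlmann transformations, are developed in \cite{HMY23,BEM23}. Lemma~\ref{lem:uhlmann} is a version of this known argument. Recent cryptographic characterizations concern other tasks, such as learning mixed states~\cite{CL26} and certifying randomness~\cite{MA26}.

\subsection{Open Problems}
Our correctness error is an arbitrary inverse polynomial, as in the formal definitions of \cite{CGG25}. We do not know how to make it negligible in an efficient one-shot verifier. Also, our efficient verifiers tolerate only logarithmic worst-case advice. For longer descriptions we obtain only an average-case guarantee.
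\begin{center}
\emph{Which assumption characterizes efficient verification against polynomial-length advice?}
\end{center}

\subsection{Paper organization}
Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:def} defines one-shot verification and constructs the inefficient verifier. Sections~\ref{sec:dist} and~\ref{sec:state} make it efficient for distributions and for states. Section~\ref{sec:many} treats many samples, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
All objects are indexed by a parameter $n$, which we usually omit. Numerical parameters are computable in time polynomial in $n$. An \emph{inverse polynomial} is such a parameter lying between $n^{-O(1)}$ and $n^{-\Omega(1)}$. PPT and QPT mean uniform probabilistic and quantum polynomial time. We identify distributions with diagonal states and omit identity factors. For a vector $u$ on registers $XY$, we write $u_X=\Tr_Y\proj u$.

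Let $\TD(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. For positive semidefinite $A,B$, let $F(A,B)=\Tr(A^{1/2}BA^{1/2})^{1/2}$. Entropy $H$ and relative entropy $D$ are in nats. We use the following standard facts; see, e.g., \cite{Wat18}.

\begin{lemma}[Fidelity]\label{lem:fid}
For vectors $u,v$ on $XY$ we have $|\langle v|u\rangle|\le\|\Tr_X\ket u\bra v\|_1=F(u_X,v_X)$. The function $F$ is symmetric, is monotone and subadditive in each argument, and is multiplicative under tensor products. Moreover $F(\lambda A,B)=\sqrt\lambda F(A,B)$ for $\lambda\ge0$, and $F^2\le1-\TD^2$ for states.
\end{lemma}

\begin{lemma}[Relative entropy]\label{lem:ent}
If states satisfy $\rho\le\lambda\sigma$, then $D(\rho\|\sigma)\le\ln\lambda$. For all states, $\TD(\rho,\sigma)^2\le D(\rho\|\sigma)/2$ and $H(XY|E)\le H(X|E)+H(Y|E)$.
\end{lemma}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $X$ be the average of $s$ independent bits of mean $w$, and let $w<h\le1$. Then $\Pr[X\ge h]\le\exp(-s(h-w)^2/2h)$.
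\end{lemma}

\paragraph{Circuits and blocks.}
Adversaries use the gates $\{H,T,\mathrm{CNOT}\}$. In constructions we allow any constant-size gates with efficiently computable entries. By the Solovay--Kitaev theorem, compiling these changes an algorithm's output by at most $2^{-n}$, and our estimates leave room for this.

A \emph{block} is a family of operators $W=(\bra{0^r}\otimes I)U(\ket{0^r}\otimes I)$, where $U$ is a uniform polynomial-size unitary circuit. Blocks are contractions. Running $U$ and accepting when the $r$ ancillas are measured to be zero implements $\rho\mapsto W\rho W^\dagger$. Blocks are closed under uniform products of polynomial length. By the linear-combination method~\cite{CW12}, they are also closed under uniform sums $\sum_i\alpha_iW_i$ of polynomial length with $\sum_i|\alpha_i|\le1$. If $W$ is a block on $CY$ and $C$ is a qubit, then $\bra b_CW\ket0_C$ is a block on $Y$ for $b\in\bit$.

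\subsection{Cryptography}

\begin{definition}[Infinitely-Often Weak EFI]\label{def:efi}
An infinitely-often weak EFI pair is a pair of QPT-generatable states $(\omega_0,\omega_1)$ with two properties. First, $\TD(\omega_0,\omega_1)\ge1/2$ for all large $n$. Second, for some constant $c>0$, every QPT distinguisher has advantage at most $\TD(\omega_0,\omega_1)-n^{-c}$ for infinitely many $n$.
\end{definition}

Such a pair is an infinitely-often weak non-uniform EFI in the sense of \cite[Section 2.2]{CGG25}, with a generator that ignores its advice. Hence the hypothesis of \cite[Theorem 1.7]{CGG25} implies ours.

\begin{lemma}\label{lem:helstrom}
Suppose that infinitely-often weak EFI pairs do not exist. Let $\omega_0,\omega_1$ be QPT-generatable, with $\TD(\omega_0,\omega_1)\ge1/2$ for all large $n$. For every inverse polynomial $\kappa$, there is a QPT test whose acceptance operator $M$ satisfies $\Tr M(\omega_0-\omega_1)\ge\TD(\omega_0,\omega_1)-\kappa$ for all large $n$.
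\end{lemma}
\begin{proof}
The hypothesis gives a test with $|\Tr M(\omega_0-\omega_1)|\ge\TD(\omega_0,\omega_1)-\kappa/2\ge1/4$ for all large $n$. Estimate the sign from $n$ fresh copies of each state, and flip the answer if it is negative. The estimate is wrong with probability $2^{-\Omega(n)}$.
\end{proof}

We use OWFs and OWPuzzs only through the following result. Its quantum part is stated in this form in \cite[Section 7.2]{CGG25}.

\begin{theorem}[Extrapolation \cite{CGG24,IL89}]\label{thm:ext}
Suppose that infinitely-often OWPuzzs do not exist. For every QPT sampler of classical pairs $(b,x)$ and every inverse polynomial $\eta$, there is a QPT algorithm $\Ext$ such that $(b,x)$ and $(\Ext(1^n,x),x)$ are within statistical distance $\eta$ for all large $n$. If infinitely-often OWFs do not exist, the same holds with PPT in place of QPT.
\end{theorem}

\section{Definition and Fundamental Results on One-Shot Verification}\label{sec:def}

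\subsection{One-Shot Verification}

The target $\sigma$ is a state on a register $R$ of $m(n)$ qubits. A \emph{$(t,a)$-adversary} is a Turing machine that, on input $1^n$ and for all large $n$, prints a quantum circuit within $t(n)$ steps. The circuit takes an arbitrary advice state of $a(n)$ qubits. It outputs $R$ and a side register $E$, which the adversary keeps. If the target is a distribution, $R$ is measured in the computational basis. A \emph{classical} $(t,a)$-adversary is a time-$t$ probabilistic machine with $a$ bits of advice.

A verifier receives $1^n$ and $R$. It either rejects, or accepts and returns $R$. We write $\cV$ for the trace-non-increasing map of its accepting branch.

\begin{definition}[One-Shot Verification]\label{def:oneshot}
An algorithm $\Ver$ is a $(t,a,\beta,\delta)$-one-shot verifier for $\sigma$ if there are operators $0\le G\le I$ on $R$, one for each $n$, such that the following hold.
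\begin{description}
\item[Correctness:] For all large $n$, $\Tr\cV(\sigma)\ge1-\beta$. If the target is a distribution, an accepted string is returned unchanged. If it is a quantum state, we require $\bra\psi\cV(\proj\psi)\ket\psi\ge1-\beta$ for every purification $\psi$ of $\sigma$.
\item[One-Shot Soundness:] For every $(t,a)$-adversary $\cA$ there is a constant $C_\cA$ such that, for all large $n$ and all advice, its output $\rho_{RE}$ satisfies
\[
\|\cV(\rho_{RE})-G\rho_{RE}G\|_1\le\delta
\qquad\text{and}\qquad
G\rho_RG\le K\sigma,\quad\text{where } K=C_\cA2^a/\beta .
\]
\end{description}
The target is \emph{one-shot verifiable} in QPT (or PPT) if such a verifier of that type exists for every polynomial $t$, every $a=O(\log n)$, and all inverse polynomials $\beta,\delta$.
\end{definition}

The positivity of $G$ ties the output to the input, so the verifier cannot simply replace a bad state by a good one. Indeed, $\|G\phi-\phi\|^2\le1-\|G\phi\|^2$ for every unit vector $\phi$. Any input that is usually accepted is therefore barely changed. Positivity also bounds the acceptance probability.

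\begin{lemma}\label{lem:accept}
Let $0\le G\le I$, and let $\rho\ge0$ satisfy $\Tr\rho\le1$ and $G\rho G\le K\sigma$. Put $p=\Tr G\rho G$. Then
\begin{enumerate}
\item $p\le\sqrt K\,F(\rho,\sigma)$;
\item $p\le\Tr[(I-T)\rho]+2\sqrt{K\Tr T\sigma}$ for every $0\le T\le I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi$ purify $\rho$. Since $G^2\le G$, we have $p=\|G\phi\|^2\le\bra\phi G\ket\phi$. By Lemma~\ref{lem:fid}, this is at most $F(\rho,G\rho G)\le\sqrt KF(\rho,\sigma)$. For the second item,
\[
p\le\bra\phi G\ket\phi\le\|(I-T)\phi\|\,\|G\phi\|+\|TG\phi\|
\le\tfrac12\Tr[(I-T)\rho]+\tfrac p2+\sqrt{K\Tr T\sigma}.
\]
Rearranging finishes the proof.
\end{proof}

\begin{remark}
The state verifier of \cite{CGG25} measures its registers one at a time. No verifier of this kind is one-shot sound in general. Consider the target $(I/2^n)^{\otimes n}$, and an adversary that sends $n$ copies of a pure state drawn from an efficient approximate $n$-design~\cite{BHH16}. Single-register measurements have exponentially small advantage in telling copies of a Haar-random state from this target~\cite{CCHL21}, so such a verifier accepts with high probability. A one-shot verifier accepts with probability at most $\delta+2^{-\Omega(n)}$. This follows from Lemma~\ref{lem:accept}, with $T$ the projector onto the symmetric subspace.
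\end{remark}

\subsection{Unconditional Inefficient Verification}\label{sec:ideal}

\begin{theorem}\label{thm:ideal}
For every target $\sigma$, all polynomially bounded $t,a$, and every $0<\beta<1$, there is a possibly inefficient $(t,a,\beta,0)$-one-shot verifier.
\end{theorem}

The objects in the following proof are used again in Sections~\ref{sec:dist} and~\ref{sec:state}.

\begin{proof}
\textbf{Notations.}
Fix a standard enumeration of Turing machines. For $j\le n$, let $\cA_j$ be the channel from the advice to $R$ defined by the $j$th machine with time bound $t(n)$. If the machine runs too long or its output is malformed, let $\cA_j$ output $0^m$. Define
\[
\mu=\sum_{j=1}^n2^{-j}\cA_j(I/2^a)+2^{-n}\,I/2^m .
\]
This state is invertible and QPT-generatable. It is diagonal when the target is a distribution. For classical adversaries we enumerate probabilistic machines, and then $\mu$ is PPT-samplable.

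Let $\gamma$ be the power of two with $\beta/16<\gamma\le\beta/8$, and put
\begin{equation}\label{eq:G}
\sigma'=(1-\gamma)\sigma,\qquad \tau=\sigma'+\gamma\mu,\qquad
G=\tau^{-1/2}\big(\tau^{1/2}\sigma'\tau^{1/2}\big)^{1/2}\tau^{-1/2}.
\end{equation}
We have $\tau^{1/2}\sigma'\tau^{1/2}\le\tau^2$, and the square root is operator monotone. Together with direct substitution, this gives
\begin{equation}\label{eq:Gfacts}
0\le G\le I,\qquad G\tau G=\sigma',\qquad \Tr G\tau=F(\tau,\sigma').
\end{equation}

\textbf{Construction.}
The verifier measures with Kraus operators $G$ and $\sqrt{I-G^2}$, and accepts on the first outcome. For distributions $G$ is diagonal, so strings are unchanged.

\textbf{Correctness.}
Taking the trace of $G\tau G=\sigma'$ gives $(1-\gamma)(1-\Tr G^2\sigma)=\gamma\Tr G^2\mu\le\gamma$. Hence, for every purification $\psi$ of $\sigma$,
\begin{equation}\label{eq:correct}
\bra\psi G\ket\psi\ge\Tr G^2\sigma\ge1-2\gamma .
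\end{equation}
Correctness follows because $(1-2\gamma)^2\ge1-\beta$.

\textbf{One-Shot Soundness.}
Let $\cA$ be the $j$th machine, and let $n\ge j$ be large. Every advice state is at most $I=2^a\cdot I/2^a$. By positivity of $\cA_j$,
\begin{equation}\label{eq:dom}
\rho_R\le2^{j+a}\mu\le K\tau,\qquad\text{where } K=2^{j+4}\,2^a/\beta .
\end{equation}
Therefore $G\rho_RG\le KG\tau G\le K\sigma$, and we may take $C_\cA=2^{j+4}$.
\end{proof}

\section{One-Shot Distribution Verification}\label{sec:dist}

\begin{theorem}[Restatement of Theorem~\ref{inf:main}, items 2 and 3]\label{thm:dist}
If infinitely-often OWPuzzs do not exist, every QPT-samplable distribution is one-shot verifiable in QPT. If infinitely-often OWFs do not exist, every PPT-samplable distribution is one-shot verifiable in PPT against classical adversaries.
\end{theorem}

\begin{proof}
\textbf{Construction.}
Take $\mu,\gamma,\tau,G$ from Section~\ref{sec:ideal}. Consider the sampler that sets $b=1$ with probability $\gamma$ and $b=0$ otherwise. It draws $x$ from $\sigma$ if $b=0$, and from $\mu$ if $b=1$. Then $x$ has law $\tau$, and
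\[
g(x):=\Pr[b=0\mid x]=\sigma'(x)/\tau(x)=\bra xG^2\ket x .
\]
Apply Theorem~\ref{thm:ext} with the inverse polynomial $\eta=\beta\delta/(8n2^a)$. The verifier accepts and returns $x$ if $\Ext(1^n,x)=0$. Its acceptance probability $v(x)$ satisfies $\sum_x\tau(x)|v(x)-g(x)|\le\eta$ for all large $n$.

\textbf{Correctness.}
By \eqref{eq:correct} and $\sigma\le2\tau$, we have $\sum_x\sigma(x)v(x)\ge1-2\gamma-2\eta\ge1-\beta$.

\textbf{One-Shot Soundness.}
The operator inequality was proved in Theorem~\ref{thm:ideal}. Since $R$ is classical, \eqref{eq:dom} gives, for large $n\ge C_\cA$,
\[
\|\cV(\rho_{RE})-G\rho_{RE}G\|_1=\sum_x\rho_R(x)|v(x)-g(x)|\le K\eta\le\delta .\qedhere
\]
\end{proof}

\section{One-Shot Quantum State Verification}\label{sec:state}

\subsection{Efficient Verification from the Non-Existence of Weak EFI}

\begin{theorem}[Restatement of Theorem~\ref{inf:main}, item 1]\label{thm:state}
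If infinitely-often weak EFI pairs do not exist, every QPT-generatable state is one-shot verifiable in QPT.
\end{theorem}

The proof rests on the next theorem, which is proved in Section~\ref{sec:filter}.

\begin{theorem}[Efficient geometric mean filter]\label{thm:filter}
Suppose that infinitely-often weak EFI pairs do not exist. Let $\sigma,\mu$ be QPT-generatable states on $R$ with $\mu$ invertible, and let $0<\gamma\le1/8$. Define $\tau$ and $G$ by \eqref{eq:G}. For every inverse polynomial $\eta$ there is a block $V$ on $R$ such that, for all large $n$,
\[
\Tr\big[(V-G)^\dagger(V-G)\,\tau\big]\le\eta^2 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
\textbf{Construction.}
Take $\mu,\gamma,\tau,G$ from Section~\ref{sec:ideal}, and apply Theorem~\ref{thm:filter} with $\eta=\beta\delta/(8n2^a)$. The verifier implements the block $V$, so $\cV(\rho)=V\rho V^\dagger$. For all large $n$, every vector $\chi$ and every $\lambda>0$,
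\begin{equation}\label{eq:transfer}
\chi_R\le\lambda\tau\quad\Longrightarrow\quad\|(V-G)\chi\|\le\sqrt\lambda\,\eta .
\end{equation}

\textbf{Correctness.}
Let $\psi$ purify $\sigma$. Since $\sigma\le2\tau$, equations \eqref{eq:correct} and \eqref{eq:transfer} give $\re\bra\psi V\ket\psi\ge1-2\gamma-\sqrt2\eta$. Thus
\[
\Tr\cV(\sigma)\ge|\bra\psi V\ket\psi|^2\ge1-4\gamma-3\eta\ge1-7\beta/8 .
\]

\textbf{One-Shot Soundness.}
The operator inequality was proved in Theorem~\ref{thm:ideal}. Let $\chi$ purify $\rho_{RE}$. Vectors $x,y$ of norm at most one satisfy $\|\proj x-\proj y\|_1\le2\|x-y\|$. By \eqref{eq:dom} and \eqref{eq:transfer}, for large $n\ge C_\cA$,
\[
\|V\rho_{RE}V^\dagger-G\rho_{RE}G\|_1\le2\|(V-G)\chi\|\le2\sqrt K\eta\le\delta/4 .\qedhere
\]
\end{proof}

\subsection{Implementing the Filter}\label{sec:filter}

Call a family of unit vectors $u$ \emph{efficient} if, for every inverse polynomial $\zeta$, there is a block $U$ with $\|3U\ket{0\cdots0}-u\|\le\zeta$ for all large $n$. A vector prepared by a uniform polynomial-size unitary circuit is efficient. We need the following lemma, whose proof is in Section~\ref{sec:uhlmann}.

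\begin{lemma}\label{lem:uhlmann}
Suppose that infinitely-often weak EFI pairs do not exist. Let $u,v$ be efficient vectors on $XY$ with $F(u_X,v_X)\ge3/4$ for all large $n$. For every inverse polynomial $\kappa$ there is a block $W$ on $Y$ such that, for all large $n$,
\[
\re\bra vW\ket u\ge F(u_X,v_X)-\kappa .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:filter}]
Running the generators coherently gives purifications $\psi_\sigma$ and $\psi_\mu$, which we pad to equal size. Put
\[
\phi=\sqrt{1-\gamma}\,\ket0\otimes\psi_\sigma+\sqrt\gamma\,\ket1\otimes\psi_\mu .
\]
Let $B$ consist of the flag qubit and the purifying qubits. Then $\phi$ is a unit vector on $RB$ with $\phi_R=\tau$, and a uniform unitary circuit $U_\phi$ prepares it. Let $C$ be one more qubit. We use three claims, proved below.

\begin{claim}\label{claim:rigid}
Every vector $\xi$ on $RB$ with $\xi_R\le\sigma'$ satisfies
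\[
\|\xi-G\phi\|^2\le2\big(F(\tau,\sigma')-\re\langle\phi|\xi\rangle\big).
\]
\end{claim}

\begin{claim}\label{claim:mirror}
For every inverse polynomial $\zeta$ there is a block $L$ on $B$ such that, for all large $n$ and all integers $i\ge1$, we have $\|L^i\phi-G^i\phi\|\le i\zeta$.
\end{claim}

\begin{claim}\label{claim:dilate}
The unit vector $v=\ket0_C\otimes G\phi+\ket1_C\otimes\sqrt{I-G^2}\,\phi$ is efficient.
\end{claim}

Let $u=\ket0_C\otimes\phi$. Both $u$ and $v$ arise from $\phi$ by isometries from $R$ to $CR$. Hence $u_B=v_B$, and $F(u_B,v_B)=1$. By Claim~\ref{claim:dilate}, Lemma~\ref{lem:uhlmann} applies with $X=B$, $Y=CR$ and $\kappa=\eta^2/2$. It gives a block $W$ on $CR$ such that, for all large $n$,
\[
\|Wu-v\|^2\le2-2\re\bra vW\ket u\le\eta^2 .
\]
Put $V=\bra0_CW\ket0_C$. Applying $\bra0_C$ to $Wu-v$ gives $\|(V-G)\phi\|\le\eta$. Since $\phi_R=\tau$, this is the required bound.
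\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:rigid}]
Since $G\tau G=\sigma'$ and $\tau$ is invertible, $G$ and $\sigma'$ have the same support. Let $P$ project onto it, and let $G^+$ be the inverse of $G$ on it. Then $GG^+=P$, and $G^+\ge P$ because $G\le I$. The projector $P$ fixes $G\phi$. It also fixes $\xi$, because $\xi_R\le\sigma'$. Therefore
\begin{align*}
\|\xi-G\phi\|^2&\le\bra{\xi-G\phi}G^+\ket{\xi-G\phi}\\
&=\Tr G^+\xi_R-2\re\langle\phi|\xi\rangle+\Tr G\tau .
\end{align*}
Finally, $\Tr G^+\xi_R\le\Tr(G^+G\tau G)=\Tr G\tau$, and $\Tr G\tau=F(\tau,\sigma')$ by \eqref{eq:Gfacts}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:mirror}]
Let $\psi=\ket0\otimes\psi_\sigma$, a vector on $RB$. We have $F(\sigma,\tau)\ge\langle\phi|\psi\rangle=\sqrt{1-\gamma}\ge3/4$. Apply Lemma~\ref{lem:uhlmann} with $X=R$ and $Y=B$. It gives a block $W_0$ on $B$ such that, for all large $n$,
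\[
\re\bra\phi W_0\ket\psi\ge F(\sigma,\tau)-\zeta^2/2 .
\]
Let $\Pi$ project the flag onto $\ket0$, and put $L=W_0\Pi$. This is a block on $B$.

The vector $\xi=L\phi=\sqrt{1-\gamma}\,W_0\psi$ satisfies $\xi_R\le\sigma'$, because $W_0$ is a contraction on $B$. It also satisfies
\[
\re\langle\phi|\xi\rangle\ge\sqrt{1-\gamma}\,F(\sigma,\tau)-\zeta^2/2=F(\tau,\sigma')-\zeta^2/2 .
\]
Claim~\ref{claim:rigid} gives $\|(L-G)\phi\|\le\zeta$. The contractions $L$ and $G$ act on different registers, so they commute, and
\[
L^i-G^i=\sum_{r=0}^{i-1}L^rG^{i-1-r}(L-G).
\]
Applying this identity to $\phi$ proves the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:dilate}]
Let $b_i=\binom{2i}{i}4^{-i}$. This sequence decreases from $b_0=1$, and $b_N\le N^{-1/2}$ for $N\ge1$. Put $c_i=b_{i-1}-b_i>0$. Multiplying $(1-y)^{-1/2}=\sum_ib_iy^i$ by $1-y$ shows that, for $0\le x\le1$,
\[
\sqrt{1-x^2}=1-\sum_{i\ge1}c_ix^{2i},\qquad \sum_{i\ge1}c_i=1,\qquad \sum_{i>N}c_i=b_N .
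\]
Let $\theta$ be the desired inverse-polynomial accuracy. Set $N=\lceil4/\theta^2\rceil$, and take $L$ from Claim~\ref{claim:mirror} with $\zeta=\theta/(4N+2)$. With $\mathsf X_C$ the bit flip on $C$, define
\[
U=\frac13\Big[I_C\otimes L+\mathsf X_C\otimes\Big(I-\sum_{i=1}^Nc_iL^{2i}\Big)\Big](I_C\otimes U_\phi).
\]
The absolute values of the coefficients sum to at most one, so $U$ is a block. For all large $n$,
\[
\|3U\ket{0\cdots0}-v\|\le\zeta+\sum_{i=1}^Nc_i\cdot2i\zeta+b_N\le(2N+1)\zeta+N^{-1/2}\le\theta .\qedhere
\]
\end{proof}

\subsection{Uhlmann Transformations from Distinguishers}\label{sec:uhlmann}

The following argument is adapted from \cite{AAS20,HMY23}.

\begin{proof}[Proof of Lemma~\ref{lem:uhlmann}]
Let $Q$ be a new qubit. Define
\[
\Omega_\pm=\frac{\ket0_Q\otimes u\pm\ket1_Q\otimes v}{\sqrt2},\qquad
\omega_\pm=\Tr_X\proj{\Omega_\pm},\qquad Z=\Tr_X\ket u\bra v .
\]
Then $\omega_+-\omega_-=\ket0\bra1\otimes Z+\ket1\bra0\otimes Z^\dagger$. By Lemma~\ref{lem:fid},
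\[
\TD(\omega_+,\omega_-)=\|Z\|_1=F(u_X,v_X)=:f .
\]

We first generate $\omega_\pm$ approximately. Take blocks for $u$ and $v$ with accuracy $\kappa/20$. Prepare $Q$ in $\ket\pm$, and run one circuit or the other controlled on $Q$, with a common ancilla register. The component with zero ancillas, multiplied by $3$, is within $\kappa/20$ of $\Omega_\pm$. For large $n$, measuring the ancillas therefore gives zero with probability at least $1/10$. The resulting state is then within trace distance $\kappa/20$ of $\Omega_\pm$. Try up to $n$ times, output a fixed state if all tries fail, and discard $X$. This gives QPT-generatable states $\omega'_\pm$ with $\TD(\omega'_\pm,\omega_\pm)\le\kappa/10$ for all large $n$.

In particular, $\TD(\omega'_+,\omega'_-)\ge f-\kappa/5\ge1/2$ for all large $n$. Lemma~\ref{lem:helstrom}, with accuracy $\kappa/2$, gives a QPT test $M$ on $QY$ such that
\[
\Tr M(\omega_+-\omega_-)\ge f-\kappa/5-\kappa/2-\kappa/5\ge f-\kappa .
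\]
The operator $O=2M-I$ is a block: run the test coherently, apply a sign if it rejects, and uncompute. Hence $W=\bra1_QO\ket0_Q$ is a block on $Y$. Since $O$ is Hermitian and $\omega_+-\omega_-$ is traceless,
\[
\Tr M(\omega_+-\omega_-)=\tfrac12\Tr O(\omega_+-\omega_-)=\re\Tr WZ=\re\bra vW\ket u .\qedhere
\]
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:filter} uses the cryptographic hypothesis twice. The accuracy needed in the first use depends only on $\eta$, and not on the running time of the second distinguisher. So the choice of parameters is not circular, and the final circuit has polynomial size.
\end{remark}

\section{Verification with Many Samples}\label{sec:many}

Throughout this section, we fix one of the three settings of Theorem~\ref{inf:main} and assume its hypothesis. Targets, adversaries and efficient verifiers are of the corresponding type. Let $t$ be a polynomial, let $a=O(\log n)$, and let $\beta,\delta$ be inverse polynomials. The number of samples $s$ is polynomially bounded. Since $C_\cA\le1/\beta$ for all large $n$, we may use
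\[
K=2^a/\beta^2
\]
for every adversary. By Theorem~\ref{thm:ideal}, the results also hold unconditionally with inefficient verifiers, and then $a$ may be any polynomial. None of the sample bounds depends on $t$ or on the dimension.

\subsection{Adaptive Soundness}

\begin{theorem}[Restatement of Theorem~\ref{inf:many}, item 1]\label{thm:adaptive}
Let $0<\epsilon<1$ and
\[
s\ge\frac{2}{\epsilon\delta}\ln\frac{64\cdot2^a}{\beta^2\delta^2}.
\]
There is an efficient verifier, correct for $\sigma^{\otimes s}$ with error $\beta$, with the following property. Let a $(t,a)$-adversary output $\rho$ on $R_1\cdots R_s$, and let $\bar\rho=\frac1s\sum_i\rho_{R_i}$. For all large $n$, if $\TD(\bar\rho,\sigma)\ge\epsilon$, then the verifier accepts with probability at most $1-\epsilon+\delta$.
\end{theorem}

For $a=0$ and $\beta=\delta=n^{-c}$, these are the requirements of \cite[Definitions 4.2 and 4.5]{CGG25}.

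\begin{proof}
Use a $(t,a,\beta,\delta/4)$-one-shot verifier for $\sigma^{\otimes s}$. We may assume $\epsilon>\delta$, since otherwise the soundness bound is trivial. Put $d=\delta/2$ and $\epsilon'=\epsilon-d\ge\epsilon/2$.

Choose a projector $P$ with $\Tr P(\bar\rho-\sigma)\ge\epsilon$, and let $w=\Tr P\sigma\le1-\epsilon$. Put $h=(w+d)/(1-\epsilon')$. Then $w<h\le1$, and
\begin{equation}\label{eq:h}
h-w=\epsilon'h+d,\qquad h+\epsilon'(1-h)=w+\epsilon .
\end{equation}
For the analysis only, measure $P$ on every register, and let $X$ be the fraction of positive outcomes. Let $T$ be the projector for the event $X\ge h$.

By \eqref{eq:h}, $(h-w)^2\ge4\epsilon'hd\ge h\epsilon\delta$. Lemma~\ref{lem:chernoff} therefore gives $\Tr T\sigma^{\otimes s}\le e^{-s\epsilon\delta/2}$.

Let $r=\Tr T\rho$. Under $\rho$ we have $w+\epsilon\le\E X\le h+r(1-h)$. If $h<1$, then \eqref{eq:h} gives $r\ge\epsilon'$. If $h=1$, then $w+\epsilon=1$, so $X=1$ with certainty and $r=1$. By Lemma~\ref{lem:accept}, the acceptance probability is at most
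\[
1-\epsilon'+2\sqrt{Ke^{-s\epsilon\delta/2}}+\frac\delta4\le1-\epsilon+\frac\delta2+\frac\delta4+\frac\delta4 .\qedhere
\]
\end{proof}

\subsection{Joint Soundness with Side Information}

\begin{theorem}[Restatement of Theorem~\ref{inf:many}, item 2]\label{thm:joint}
Let $s$ be a multiple of $k$ with
\[
s\ge\frac{2k}{\delta^2}\ln\frac{e\cdot2^{2\ell+a}}{\beta^2}.
\]
There is an efficient verifier, correct for $\sigma^{\otimes s}$ with error $\beta$ in the sense of Definition~\ref{def:oneshot}, with the following property. Let a $(t,a)$-adversary output $\rho_{RE}$, where $R=R_1\cdots R_s$ and $E$ has $\ell$ qubits. Put $\omega=\cV(\rho_{RE})$. For all large $n$, and a uniformly random set $S$ of $k$ of the registers,
\[
\E_S\,\tfrac12\big\|\omega_{SE}-\sigma^{\otimes k}\otimes\omega_E\big\|_1\le\delta .
\]
\end{theorem}

Thus, conditioned on acceptance, the expected distance is at most $\delta/\Pr[\text{accept}]$. Some bound on the size of $E$ is necessary, since even an honest sender can keep a purification.

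\begin{proof}
Use a $(t,a,\beta,\delta/2)$-one-shot verifier for $\sigma^{\otimes s}$. Replacing $\omega$ by $G\rho G$ changes the left side by at most $\delta/2$. It remains to prove the bound $\delta/2$ for $G\rho G$. Let $p=\Tr G\rho G$. We may assume $p>0$, and we put $\nu=G\rho G/p$.

Averaging over the $4^\ell$ Pauli operators on $E$ gives $\nu_R\otimes I/2^\ell\ge4^{-\ell}\nu$. Hence $\nu\le(4^\ell K/p)\,\sigma^{\otimes s}\otimes I/2^\ell$. By Lemma~\ref{lem:ent},
\[
D(\nu\|\sigma^{\otimes s}\otimes\nu_E)=D(\nu\|\sigma^{\otimes s}\otimes I/2^\ell)-D(\nu_E\|I/2^\ell)\le\ln(4^\ell K/p).
\]
For any set $S$ of registers,
\[
D(\nu_{SE}\|\sigma^{\otimes|S|}\otimes\nu_E)=-H(S|E)_\nu-\sum_{i\in S}\Tr\nu_{R_i}\ln\sigma .
\]
All terms are finite, since $\nu_{R_i}$ is supported within the support of $\sigma$. By subadditivity of conditional entropy, every partition into sets $S_1,\dots,S_{s/k}$ of size $k$ satisfies
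\[
\sum_jD(\nu_{S_jE}\|\sigma^{\otimes k}\otimes\nu_E)\le\ln(4^\ell K/p).
\]
Average over a random partition, and apply the inequalities of Pinsker and Jensen. Using $p^2\ln(1/p)\le1$, we obtain
\[
p\,\E_S\TD(\nu_{SE},\sigma^{\otimes k}\otimes\nu_E)
\le p\sqrt{\frac{k\ln(4^\ell K/p)}{2s}}
\le\sqrt{\frac{k\ln(e\,4^\ell K)}{2s}}\le\frac\delta2 .\qedhere
\]
\end{proof}

\subsection{Average-Case Testing of Samplable Properties}

A \emph{source} consists of two uniform polynomial-time algorithms. The first samples a key $z\in\bit^\ell$, and the second generates a state from $z$. Fix a known source $\cP$, with key probabilities $p_z$ and states $\sigma_z$. A state is \emph{$\epsilon$-far from $\cP$} if its trace distance from every $\sigma_z$ with $p_z>0$ is at least $\epsilon$. If all $\sigma_z$ are equal, we recover identity testing. If each $\sigma_z$ consists of two equal states, we obtain an average-case form of closeness testing.

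\begin{theorem}[Restatement of Theorem~\ref{inf:many}, item 3]\label{thm:property}
Let $s\ge\epsilon^{-2}\ln(4^{\ell+1}/\beta^4)$. There is an efficient tester with the following properties.
\begin{description}
\item[Correctness:] For all large $n$, it accepts $\sigma_z^{\otimes s}$ with probability at least $1-\beta$ on average over $z\gets p$.
\item[Soundness:] For every time-$t$ source with $\ell$-bit keys $y$ and states $\rho_y$, and all large $n$,
\[
\Pr\big[\rho_y\text{ is $\epsilon$-far from $\cP$, and the tester accepts }\rho_y^{\otimes s}\big]\le\beta .
\]
\end{description}
The tester is not given the key, and does not depend on the unknown source.
\end{theorem}

\begin{proof}
Let $\Sigma=\sum_zp_z\sigma_z^{\otimes s}$. This target is efficiently generatable. A time-$t$ source defines an adversary that samples $y$, outputs $\rho_y^{\otimes s}$, and keeps $y$ in $E$. It is a $(t',0)$-adversary for a polynomial $t'$ that does not depend on the source. Use a $(t',0,\beta,\beta/2)$-one-shot verifier for $\Sigma$. Correctness is immediate.

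Let $q_y$ be the key probabilities of the unknown source. Let $\rho^*$ be the sum of $q_y\rho_y^{\otimes s}$ over the far keys. The probability in question is at most $\Tr G\rho^*G+\beta/2$. Since $\rho^*\le\rho_R$, we have $G\rho^*G\le\beta^{-2}\Sigma$. By Lemma~\ref{lem:fid} and the Cauchy--Schwarz inequality,
\[
F(\rho^*,\Sigma)\le\sum_{y\text{ far}}\ \sum_z\sqrt{q_yp_z}\,F(\rho_y,\sigma_z)^s\le2^\ell e^{-s\epsilon^2/2}\le\beta^2/2 .
\]
The first item of Lemma~\ref{lem:accept} now gives $\Tr G\rho^*G\le\beta/2$.
\end{proof}

\section{Impossible Parameter Regimes}\label{sec:lower}

The following bounds hold for all large $n$, even for unbounded verifiers. The targets and adversaries are classical, so the bounds apply in all three settings. As before, $\beta$ and $\delta$ are inverse polynomials. We assume that the time bound is a large enough polynomial in $n$ and $s$ to run the simple samplers described.

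\begin{proposition}\label{prop:K}
For some PPT-samplable target, the factor $K$ in Definition~\ref{def:oneshot} must be at least $2^a/(64\beta)$.
\end{proposition}
\begin{proof}
Let $w$ be the power of two with $2\beta\le w<4\beta$. With probability $w$, the target outputs $(1,z)$ for a uniform $z\in\bit^a$. Otherwise it outputs $(0,0^a)$. By correctness, some string $x=(1,z)$ is accepted with probability at least $1/2$. The adversary with advice $z$ outputs $x$. Lemma~\ref{lem:accept} gives $1/4\le1/2-\delta\le\sqrt{Kw2^{-a}}$, and the bound follows.
\end{proof}

\begin{proposition}\label{prop:adaptive}
Let $\epsilon\le1/3$. In each case below there is a PPT-samplable one-bit target for which the guarantees of Theorem~\ref{thm:adaptive}, with $a=0$, require the stated number of samples.
\begin{enumerate}
\item If $\beta\le\delta^3$ and $\epsilon\ge16\delta$, then $s=\Omega\big(\log(1/\beta)/(\epsilon\delta)\big)$.
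\item If $\beta=\delta$ and $\epsilon\ge16\delta^{1-1/\lambda}$ for a constant integer $\lambda\ge2$, then $s=\Omega_\lambda\big(1/(\epsilon\delta^{1-1/\lambda})\big)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let the target be a bit of mean $w$. Here $w\le1/2$ is a power of two, chosen below so that $\Delta:=\epsilon w\ge4\delta$. Let $\theta$ be the least power of two with $\theta\ge3\epsilon$, so that $\theta\le\min(1,6\epsilon)$. Let $r$ be a dyadic number of $O(\log n)$ bits in $[\epsilon-\Delta,\epsilon-3\Delta/4]$.

With probability $r$, the adversary outputs $1^s$. Otherwise it outputs $s$ independent bits of mean $w(1+\theta)$. Since $\epsilon\le1/3$, we have $(1-r)(1+\theta)\ge(1-\epsilon)(1+3\epsilon)\ge1+\epsilon$. So the distance of its marginal from the target is
\[
r+(1-r)w(1+\theta)-w\ge r+\Delta\ge\epsilon .
\]
Let $q$ be the probability of rejection in the second branch. The adversary is accepted with probability at least $1-r-q$. Soundness therefore forces $q\ge3\Delta/4-\delta\ge\Delta/2$.

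Write the likelihood ratio of one biased bit against the target as $1+Y$. Under the target, $\E Y=0$, $|Y|\le1$, and $\E Y^2=\theta^2w/(1-w)\le72\epsilon\Delta$. The binomial theorem gives $\E(1+Y)^\lambda\le1+72\cdot2^\lambda\epsilon\Delta$ for every integer $\lambda\ge2$. By H\"older's inequality and correctness,
\[
(\Delta/2)^\lambda\le q^\lambda\le\beta^{\lambda-1}\exp\big(72\cdot2^\lambda s\epsilon\Delta\big).
\]
In the first case, take $\lambda=2$ and $4\delta\le\Delta<8\delta$. The exponential is then at least $\delta^2/\beta\ge\beta^{-1/3}$. In the second case, take $4\delta^{1-1/\lambda}\le\Delta<8\delta^{1-1/\lambda}$. The exponential is then at least $2^\lambda$. In both cases the assumption on $\epsilon$ ensures $w\le1/2$, and taking logarithms gives the bound.
\end{proof}

\begin{proposition}\label{prop:property}
Let $\epsilon\le1/2$. The guarantees of Theorem~\ref{thm:property} require $s=\Omega\big((\ell+\log(1/\beta))/\epsilon^2\big)$, even if $\cP$ contains only the uniform distribution on $\ell+1$ bits.
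\end{proposition}
\begin{proof}
Round $\epsilon$ up to a power of two, which affects only the constant. The unknown source picks a uniform key $y\in\bit^\ell$. Its samples are pairs $(x,b)$, where $x\in\bit^\ell$ is uniform and $b=\langle x,y\rangle\bmod2$ with probability $1/2+\epsilon$. Each of these distributions is $\epsilon$-far from uniform, with likelihood ratio $\Lambda_y=1+2\epsilon(-1)^{b+\langle x,y\rangle}$.

Under the uniform distribution, $\E\Lambda_y\Lambda_{y'}$ equals $1+4\epsilon^2$ if $y=y'$, and $1$ otherwise. So the likelihood ratio $\Lambda$ of $s$ samples, averaged over $y$, satisfies $\E(\Lambda-1)^2\le2^{-\ell}e^{4\epsilon^2s}$. Let $\varphi\in[0,1]$ be the tester's rejection probability as a function of its input. Then $\E\varphi\le\beta$ and $\E\Lambda\varphi\ge1-\beta$. By the Cauchy--Schwarz inequality,
\[
\tfrac14\le(1-2\beta)^2\le\big(\E(\Lambda-1)\varphi\big)^2\le\beta\,2^{-\ell}e^{4\epsilon^2s}.
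\]
Taking logarithms proves the bound.
\end{proof}

\end{document}
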